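# Boundary Sets of Decision Lists and the Size of the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary sets of a version space consist of its maximally general ($G$) and maximally specific ($S$) concepts. Hirsh, Mishra, and Pitt [HMP04] showed that for 1-decision lists over $m$ Boolean variables, $O(m)$ examples can give both sets at least $m^{(1/4+o(1))m}$ elements. This paper determines how far that example can be improved. For samples of at most $s$ examples, where $m\le s\le 2^m$, the largest possible boundary set has the following size, up to a factor $e^{o(m)}$:

- $(m/e)^{m/2}$, if $\ln s=o(\sqrt m)$;
- $(e^{\gamma}\ln s)^m$, where $\gamma$ is Euler's constant, if $\ln s=\omega(\sqrt m)$ and $\ln s=o(m/\ln m)$;
- $s\,(m/(e\ln m))^m$, if $\ln s=\omega(m/\ln m)$.

In each case $S$ and $G$ can be this large simultaneously. In the two windows between these ranges we determine the maximum up to a factor $2^{O(m)}$.

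## 1 Introduction

A learner that has seen some labeled examples can discard every concept that mislabels one of them. The concepts that remain form the *version space*. Mitchell [Mit82] suggested storing only its extreme elements, the *boundary sets* $G$ and $S$. The cost of doing so depends on how many extreme elements a sample can create.

Haussler [Hau88] showed that for conjunctions a linear number of examples can make $G$ exponentially large. Hirsh, Mishra, and Pitt [HMP04] showed that for the 1-decision lists of Rivest [Riv87] both sets can be much larger. Their Theorem 3.1 gives $2n$ examples over $4n$ variables for which $S$ and $G$ have $\Omega(n!\,2^n)$ elements. This supports their case for replacing boundary sets by a consistency test, since the class is otherwise easy to handle. A consistent list can be found in linear time, and all consistent lists can be enumerated with polynomial delay [EIM02].

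In terms of the number $m$ of variables, their lower bound is $m^{(1/4+o(1))m}$. It becomes $m^{(1/2+o(1))m}$ for a single boundary set once the variables that serve the other set are deleted. Counting all 1-decision lists gives the upper bound $m^{(1+o(1))m}$. We know of no work that narrows this gap.

This paper closes the gap, and the answer depends on the number $s$ of examples. If $s=\lfloor 2^{m^\alpha}\rfloor$ with $0<\alpha\le1$, the largest boundary set has size
$$m^{(\max\{1/2,\,\alpha\}+o(1))m}.$$
More precisely, the example of [HMP04], rearranged so that $S$ and $G$ share their variables, is optimal up to a factor $e^{o(m)}$ among all samples of size $2^{o(\sqrt m)}$. Beyond that point two other constructions take over, and each is optimal in its range up to a factor $e^{o(m)}$.

The reason for the threshold $\sqrt m$ can be described informally. A maximally general list alternates between runs of rejecting rules and runs of accepting rules, and the accepting runs are forced by what precedes them. There may be $m$ choices for the first variable of a rejecting run. We show that, on average, there are only about $\ln s$ choices for each further variable. Each rejecting run also uses up at least one variable in the accepting run after it. Lists with $k$ rejecting runs therefore number at most about $m^k(\ln s)^{m-2k}$. Short runs are best when $\ln^2 s$ is smaller than $m$, and long runs are best when it is larger.

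Several of our tools have earlier sources. Recording a few sets that exclude many possibilities follows Kleitman and Winston [KW82]. Generating a transversal by branching on an edge it has not yet met goes back at least to Erdős and Lovász [EL75]. Counting by sequential entropy estimates is in the style of Radhakrishnan [Rad97]. Euler's constant enters through a discrete form of the classical fact that accumulated hazard is exponentially distributed (see [Pap72]). The closest analogue of our "$\ln s$ choices" estimate is due to Menuhin and Naor [MN25], who show that a card dealer's unpredictability is limited by the number of bits it remembers. We do not use their theorem: here choices may depend on the whole history, and we need the exact constant.

Section 2 fixes notation. Section 3 states the main theorem and reduces it to a counting problem about set systems. Section 4 gives the constructions, and Section 5 gives the matching upper bounds. One probabilistic lemma is proved in the appendix.

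## 2 Definitions and Notation

**Concepts.** Let $V$ be an ordered set of $m$ Boolean variables. We identify a point of $\{0,1\}^V$ with the set of variables that it sets to 1, and write $\triangle$ for symmetric difference. One set *avoids* another if they are disjoint. A *concept* is a set of points.

A *1-decision list* (1-DL) is a sequence of rules $(\ell,b)$, where $\ell$ is a literal and $b$ is a bit, followed by a default bit. A point receives the bit of the first rule whose literal it satisfies, or the default if there is none. Lists that define the same concept are counted once. The class is closed under complement, under negation of variables, and under restriction to subcubes.

**Version Spaces.** Given positive examples $P$ and negative examples $N$, a concept is *consistent* if it contains $P$ and avoids $N$. The sets $G(P,N)$ and $S(P,N)$ consist of the inclusion-maximal and inclusion-minimal consistent 1-DLs. We write $G_N$ for $G(\emptyset,N)$.

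**Definition 2.1** *Over all samples on $m$ variables with $|P|+|N|\le s$, let $\beta(m,s)$ be the largest value of $\max\{|S|,|G|\}$, and let $\beta^*(m,s)$ be the largest value of $\min\{|S|,|G|\}$.*

**Entropy, etc.** We write $H$ for entropy with natural logarithms. *Gibbs' inequality* says that if $w\ge0$ is a weight function of total weight $u$ that is positive on the values of a random variable $Z$, then $H(Z)\le\mathbb E\ln(u/w(Z))$. For a function $w$ on $V$ and a set $E\subseteq V$, put $w(E)=\sum_{v\in E}w(v)$. A *transversal* of a family of sets is a set that meets every member.

Euler's constant is $\gamma=-\int_0^\infty e^{-u}\ln u\,du$. We write $m!!=m(m-2)(m-4)\cdots$, with $0!!=1$. Then $m!!\ge(m/e)^{m/2}$ and $m!!=(m/e)^{m/2}e^{o(m)}$. An expression $(a/d)^d$ means 1 when $d=0$. Throughout, $L=\ln s$, and limits are taken as $m\to\infty$ through any infinite set of integers.

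## 3 Three Rates of Growth

**Theorem 3.1** *Let $m\le s=s(m)\le2^m$. Then both $\beta(m,s)^{1/m}$ and $\beta^*(m,s)^{1/m}$ are*

(i) *$(1+o(1))\sqrt{m/e}$, if $L=o(\sqrt m)$;*

(ii) *$(1+o(1))\,e^\gamma L$, if $L=\omega(\sqrt m)$ and $L=o(m/\ln m)$;*

(iii) *$(1+o(1))\,s^{1/m}\,m/(e\ln m)$, if $L=\omega(m/\ln m)$;*

(iv) *$\Theta(\operatorname{median}\{\sqrt m,\ L,\ m/\ln m\})$, uniformly over the whole range of $s$.*

The proof is completed at the end of Section 5. This section makes two reductions.

**Negative Examples Suffice.** Enlarging a concept cannot make it lose a positive example, so $G(P,N)\subseteq G_N$. Complementing concepts and swapping $P$ with $N$ exchanges $S$ and $G$. Hence $\beta(m,s)=\max_{|N|\le s}|G_N|$.

**Lemma 3.2** *The function $\beta$ is nondecreasing in $m$, and $\beta(m-1,\lfloor s/2\rfloor)\le\beta^*(m,s)\le\beta(m,s)$.*

**Proof:** Let $A$ be a set of points over $m-1$ variables. Add a variable $u$, and let $N=\{0\}\times A$ and $P=\{1\}\times A$. The concepts $u\vee g$ with $g\in G_A$ are consistent and pairwise incomparable 1-DLs. Every 1-DL $f$ that avoids $N$ lies below one of them, because $f\subseteq u\vee f|_{u=0}$. Thus $|G(P,N)|=|G_N|=|G_A|$. The map $f(u,x)\mapsto\neg f(\neg u,x)$ preserves the version space and reverses inclusion, so $|S(P,N)|=|G_A|$ as well. □

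**Chains.** Let $\mathcal H$ be a family of subsets of $V$, called *edges*. For $A\subseteq V$, let $\operatorname{cl}(A)$ be the set of variables that lie in no edge avoiding $A$. This operator is monotone, $A\subseteq\operatorname{cl}(A)$, and an edge avoids $A$ if and only if it avoids $\operatorname{cl}(A)$. Call $A$ *closed* if $\operatorname{cl}(A)=A$.

**Definition 3.3** *Let $B_1,\dots,B_k$, with $k\ge0$, be disjoint nonempty subsets of $V$, called* blocks. *Put*
$$A_i=B_1\cup\dots\cup B_i,\qquad F_i=\operatorname{cl}(A_i),\qquad Y_0=F_0,\qquad Y_i=F_i\setminus(F_{i-1}\cup B_i).$$
*The sequence is a* chain *of $\mathcal H$ if, for $1\le i\le k$, the set $Y_i$ is nonempty and for all $x\in B_i$ and $y\in Y_i$ there is an edge $E$ with $y\in E$ and $E\cap A_i=\{x\}$. Such an edge is a* witness *for $x$ and $y$. The chain is* complete *if $F_k=V$.*

A witness for $x\in B_i$ avoids $A_{i-1}$ and hence avoids $F_{i-1}$. So the *parts* $Y_0,B_1,Y_1,\dots,B_k,Y_k$ are pairwise disjoint.

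For $q\in N$ let $\mathcal H_q=\{r\triangle q:r\in N\}$. The *concept of a chain* of $\mathcal H_q$ accepts $z$ exactly when $z\triangle q$ meets some part and the first part it meets is one of the $Y_i$. This concept is a 1-DL.

**Lemma 3.4** *Let $N$ be nonempty.*

(a) *Every element of $G_N$ is the concept of a chain of $\mathcal H_q$ for some $q\in N$.*

(b) *For each $q\in N$, distinct complete chains of $\mathcal H_q$ have distinct concepts, and these concepts all lie in $G_N$.*

**Proof:** (a) Take a shortest list for $g\in G_N$. It tests no variable twice, and its last rule, if any, disagrees with the default. An ending $(\ell,0),1$ can be replaced by $(\bar\ell,1),0$, and $g$ is not the constant 1. So we may assume that the default is 0.

Some point reaches the default. Therefore some $q\in N$ does, or else changing the default would enlarge $g$. Negate variables so that $q=\emptyset$. Now $\mathcal H_q=N$, and every rule tests an unnegated variable. Split the list into maximal runs $Y_0,B_1,Y_1,\dots,B_k,Y_k$, where the $Y_i$ accept, the $B_i$ reject, and only $Y_0$ may be empty. Let $F_i$ be the union of the runs through $Y_i$. We check that this notation agrees with Definition 3.3.

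Every set $F=F_{i-1}\cup D$ with $D\subsetneq B_i$ is closed. Indeed, suppose $v\in\operatorname{cl}(F)\setminus F$. Move $D$ to the front of its run and insert $(v,1)$ after it. This adds to $g$ the points that avoid $F$ and contain $v$. None of them is in $N$. One of them is $\{x,v\}$ with $x\in B_i\setminus D$, which $g$ rejects, and this contradicts maximality. Appending a rule shows in the same way that $F_k$ is closed. In particular, every $F_i$ is closed.

An edge that avoids $A_i$ must avoid $F_i$, since $g$ would otherwise accept it. Hence $F_i\subseteq\operatorname{cl}(A_i)\subseteq\operatorname{cl}(F_i)=F_i$. Finally, let $x\in B_i$ and $y\in Y_i$. As $F_{i-1}\cup(B_i\setminus\{x\})$ is closed, some edge avoids it and contains $y$. That edge meets $A_i$, so it is a witness.

(b) Again assume $q=\emptyset$, and let $f$ be the concept of a complete chain. Its values on singletons show which variables lie in blocks. For $x$ in a block and $y$ in some $Y_i$, its value on $\{x,y\}$ shows which comes first. Since the parts alternate, $f$ determines the chain. Also $f$ avoids $N$, because an edge that avoids $A_i$ avoids $Y_i$.

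Suppose that a 1-DL $g\supseteq f$ avoids $N$ and contains a point $z\notin f$. Then $z\ne\emptyset$, and the first part that $z$ meets is a block $B_i$. Let $Q$ be the subcube of points avoiding $F_{i-1}$, and let $Q'$ be the smallest subcube containing $g\cap Q$. It contains $z$ and the nonempty set $f\cap Q$, so its dimension is positive. A 1-DL on $Q'$ is constant on some half of $Q'$, and by the minimality of $Q'$ this constant is 1 for $g$. Thus some half of $Q'$ contains no negative example. Fix $y\in Y_i$.

Suppose first that $Y_i\cup\dots\cup Y_k$ has a second element $y'$. Then $f$ contains $\{y'\}$ and all points that avoid $F_{i-1}\cup B_i$ and contain $y$. Since also $z\in Q'$, the subcube $Q'$ consists of the points avoiding $F_{i-1}\cup D$ for some $D\subsetneq B_i$. Let $v$ be a free variable of $Q'$. The half $v=0$ contains the negative example $\emptyset$. The half $v=1$ contains a witness if $v\in(B_i\setminus D)\cup Y_i$, and contains an edge avoiding $F_i$ if $v\notin F_i$. This is a contradiction.

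Otherwise $i=k$ and $Y_k=\{y\}$. The neighbors of the point $\{y\}$ in $Q$ are $\emptyset$ and the witnesses $\{x,y\}$ for $x\in B_k$. All are negative examples. If $Q'$ has dimension 1, then $z$ is such a neighbor. If its dimension is larger, each of its halves contains such a neighbor. Both cases are impossible. □

## 4 Large Boundary Sets

By Lemma 3.4(b), it suffices to find families with many complete chains. We give one construction for each range of $s$.

**Few Examples: Disjoint Pairs.** Up to negation of variables and one extra example, the following sample is the negative half of the one in [HMP04], with its constant variables deleted.

**Theorem 4.1** *If $2n\le m$ and $n+1\le s$, then $\beta(m,s)\ge n!\,2^n$.*

**Proof:** On $2n$ variables, let $N$ consist of $q=\emptyset$ and $n$ disjoint pairs. Order the pairs arbitrarily and choose one element of each as a block. Every such choice is a complete chain. □

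**Markers.** The other two constructions use a set $U$ of variables together with *markers* $y_1,\dots,y_k$. Every singleton of $U$ will be an edge. Call an ordered partition $B_1,\dots,B_k$ of $U$ into nonempty sets *good* if for every $i$:

- (M1) every edge containing $y_i$ meets $A_i$;
- (M2) for each $x\in B_i$, some edge containing $y_i$ meets $A_i$ in exactly $\{x\}$.

For a good partition, $\operatorname{cl}(A_i)=A_i\cup\{y_1,\dots,y_i\}$. To see this, note that the singletons exclude the rest of $U$, and (M2) excludes the later markers. So every good partition is a complete chain.

We will also use the bound
$$\frac{(kb)!}{(b!)^k}\ \ge\ k^{kb}\,(e(b+1))^{-k}.\tag{1}$$
The left side is the largest of at most $\binom{kb+k}{k}\le(e(b+1))^k$ multinomial coefficients whose sum is $k^{kb}$.

**More Examples: Random Edges of Decreasing Size.**

**Theorem 4.2** *If $L=\omega(\sqrt m)$ and $L=o(m/\ln m)$, then $\beta(m,s)\ge((e^\gamma-o(1))L)^m$.*

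**Proof:** Put $b=\lfloor\sqrt{(m/L)\ln m}\rfloor$, $k=\lfloor m/(b+1)\rfloor$, and $n=|U|=kb$. Then $b\to\infty$, $L/k\to0$, and $m-n=o(m/\ln m)$. For $1\le i<k$ put
$$p_i=1-\frac ik,\qquad a_i=\left\lfloor\frac{L-2\ln m}{\ln(1/p_i)}\right\rfloor,\qquad \nu_i=\frac{a_i}{kp_i}.$$
Since $\ln(1/p_i)\le\ln m$, we have $a_i=(1-o(1))L/\ln(1/p_i)$ uniformly in $i$.

The sample $N$ contains $q=\emptyset$ and, for each $x\in U$, the sets $\{x\}$ and $\{x,y_k\}$. For each $i<k$ we add a Poisson number of independent random sets, with mean $b\,p_i^{-a_i}\le bs/m^2$. Each of these sets consists of $y_i$ and $a_i$ independent uniform draws from $U$.

Fix an ordered partition of $U$ into blocks of size $b$. Conditions (M1) and (M2) hold for $i=k$. For $i<k$, a random set containing $y_i$ avoids $A_i$ with probability $p_i^{a_i}$. It meets $A_i$ in exactly a given $\{x\}$ with probability at least $a_ip_i^{a_i-1}/n$. The numbers of sets of these kinds are independent Poisson variables, with mean $b$ for the first kind and mean at least $\nu_i$ for each $x\in B_i$. Thus the partition is good with probability at least
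$$\prod_{i<k}e^{-b}(1-e^{-\nu_i})^b.$$

We have $1-e^{-\nu}\ge\nu/(1+\nu)\ge\nu e^{-\sqrt\nu}$. Since $\ln(1/p)\ge1-p$,
$$\frac1k\sum_{i<k}\sqrt{\nu_i}\ \le\ \sqrt{L/k}\,\sum_{i<k}\frac1{\sqrt{i(k-i)}}=o(1).$$
Let $X$ be the number of good partitions into blocks of size $b$. By (1),
$$\begin{aligned}\frac1n\ln\mathbb EX&\ge\ln k-1+\frac1k\sum_{i<k}\ln\nu_i-o(1)\\&=\ln L-1+\int_0^1\Big(\ln\frac1p-\ln\ln\frac1p\Big)dp+o(1)\ =\ \ln L+\gamma+o(1).\end{aligned}$$
The Riemann sums converge because each term of the integrand is monotone and integrable. As $(m-n)\ln L=o(m)$, it follows that $\mathbb EX\ge((e^\gamma-o(1))L)^m$.

The total number of random sets is Poisson with mean at most $s/m$. It exceeds $s/2$ with probability at most $(2e/m)^{s/2}$. Since $X\le m^m$, those outcomes contribute $o(1)$ to $\mathbb EX$. So some outcome has $X\ge\mathbb EX-o(1)$ and at most $s/2+2m+1\le s$ examples. □

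**Many Examples: Counters.** For the largest samples we also gain from the choice of $q$.

**Theorem 4.3** *If $L=\omega(m/\ln m)$ and $s\le2^m$, then $\beta(m,s)\ge s\,\big((1-o(1))\,m/(e\ln m)\big)^m$.*

**Proof:** Put $r=\lfloor\ln m\rfloor$, $k=\lfloor m/(r+1)\rfloor$, $\ell=(\log_2s)/k$, and $b=\lceil\sqrt\ell\rceil$. Then $\ell\to\infty$, $\ell\le r+2$ for large $m$, and $kb=o(m)$. Let $g$ be the least positive integer for which $h=r-gb$ is at most $\ell-2b$. Then $h\ge\ell-3b>0$.

Let $U$ consist of a group $U_0$ of size $kh$ and groups $U_1,\dots,U_g$ of size $kb$. With the markers, this uses $k(r+1)\le m$ variables. Let $N_0$ consist of $\emptyset$, the singletons of $U\setminus U_0$, and all sets $T\cup\{y_i\}$ such that $T\subseteq U_j$ for some $j\ge1$ and $|T|=(k-i)b+1$.

For each $i$, form a random family $\mathcal T_i$ by including each subset of $U_0$ independently. Choose the inclusion probability so that a given collection of $2^{(k-i)h}$ subsets is missed with probability $1/(h+1)$. Let
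$$N=\{Z\cup E:Z\subseteq U_0,\ E\in N_0\}\ \cup\ \{Z\cup\{y_i\}:1\le i\le k,\ Z\in\mathcal T_i\}.$$
For large $m$ we always have $|N|\le4m\,2^{kh+kb}\le4m\,s\,2^{-kb}\le s$.

Fix $q\subseteq U_0$. Then $q\in N$, and $\mathcal H_q$ contains $N_0$ and all singletons of $U$. Fix also an ordered partition of $U$ in which each block has $h$ variables from $U_0$ and $b$ from every other group. For $j\ge1$, exactly $(k-i)b$ variables of $U_j$ lie outside $A_i$. So the edges that come from $N_0$ satisfy (M1). The edge $(U_j\setminus A_i)\cup\{x,y_i\}$ gives (M2) for $x\in B_i\cap U_j$.

Two requirements remain for each $i$. No member of $\mathcal T_i$ may agree with $q$ on $A_i\cap U_0$. For each $x\in B_i\cap U_0$, some member must differ from $q$ on $A_i\cap U_0$ exactly at $x$. These requirements concern $h+1$ disjoint collections of $2^{(k-i)h}$ subsets, so they hold with probability
$$\frac1{h+1}\Big(\frac h{h+1}\Big)^h\ge\frac1{e(h+1)}.$$
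By independence and (1), in some outcome the number of pairs consisting of a point $q$ and a partition that is good for $\mathcal H_q$ is at least
$$2^{kh}\,k^{kr}\,(e(h+1))^{-2k}\,(e(b+1))^{-gk}.$$

Different pairs give different concepts. Indeed, $q\cup\{y_k\}$ is the only accepted point whose set of markers is $\{y_k\}$, so the concept determines $q$, and then Lemma 3.4(b) applies.

Finally, $2^{kh}\ge s\,2^{-3kb}=s\,e^{-o(m)}$. The last two factors are $e^{-o(m)}$, because $h\le\ln m$, $gk\le m/b$, and $b\to\infty$. Also $k^{kr}\ge k^{m-k-r}=((1+o(1))\,m/(e\ln m))^m$. □

## 5 No Larger Boundary Sets

In this section $m\le s\le2^m$, and $\mathcal H$ is any family of at most $s$ edges. Let $n_k$ be its number of chains with $k$ blocks. By Lemma 3.4(a), $\beta(m,s)$ is at most $s$ times the largest possible value of $\sum_kn_k$.

For a chain with $k$ blocks, write $t=|A_k|$, $d=m-2k$, and $\rho=\min\{k,d\}$. The parts are disjoint, so $t+k\le m$ and $0\le t-k\le d$.

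**Many Examples.**

**Theorem 5.1** *We have $\beta(m,s)\le s\,\big((1+o(1))\,m/(e\ln m)\big)^m$.*

**Proof:** At least $k$ variables lie in no block, so $n_k\le\binom mk(k+1)^{m-k}$. For $k\le m/\ln^2m$ this is at most $(2k+2)^m$, which is small enough. For larger $k$ its logarithm is at most
$$m\ln k-(1-\delta)k\ln m+o(m),\qquad\delta=O(\ln\ln m/\ln m).$$
The first two terms are maximized at $k=m/((1-\delta)\ln m)$, which gives the bound. □

**Trimming the Witnesses.** Let $y_i$ now denote the least element of $Y_i$. For each chain and each $x\in B_i$, fix a witness $E(x)$ for $x$ and $y_i$. Fix also an integer $W\ge1$.

**Lemma 5.2** *Each chain can be assigned sets $R_1\supseteq\dots\supseteq R_k$ such that $R_i$ avoids $B_i$ and $|E(x)\setminus R_i|\le W$ for all $x\in B_i$. This can be done so that the* type *$(|B_1|,\dots,|B_k|;R_1,\dots,R_k)$ takes at most $(sm^2+1)^{m/W}(em/\rho)^\rho$ values on chains with $k$ blocks.*

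**Proof:** Start with $R=\emptyset$ and process the blocks from last to first. For each $x\in B_i$ in turn, add $E(x)\setminus\{x\}$ to $R$ if $|E(x)\setminus R|>W$. Let $R_i$ be the value of $R$ after block $i$ has been processed. A set added at a block $j\ge i$ avoids $A_j\supseteq B_i$, so both properties hold.

Each addition brings at least $W$ new variables. The $R_i$ are therefore described by at most $m/W$ triples $(E(x),x,i)$. There are at most $\binom{k+d}{k}\le(em/\rho)^\rho$ sequences of block sizes. □

From now on, draw a chain uniformly from those of one type, and write $B_{<i}$ for $(B_1,\dots,B_{i-1})$. Call an edge $E$ *live at $i$* if it avoids $A_{i-1}$ and $|E\setminus R_i|\le W$. The witnesses $E(x)$ with $x\in B_i$ are live at $i$. An edge that is live at $i+1$ is live at $i$ and avoids $B_i$.

**Paying Once for Each Block.** Choose a *leader* $x_i\in B_i$ by any rule depending on $B_1,\dots,B_i$. The next lemma is the main step. It shows that once the leader has been named, we need not pay another $\ln m$ to name $y_i$.

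**Lemma 5.3** *Let $w_i:V\to[0,\infty)$ be determined by $B_{<i}$, nondecreasing in $i$, and positive on $B_i$. Let $M$ be a random variable such that $w_i(E)\le M$ whenever $E$ is live at $i$. Then for every fixed $I\subseteq\{1,\dots,k\}$,*
$$\sum_{i\in I}H(B_i\mid B_{<i},x_i)\ \le\ 3\rho\ln\frac{em}\rho+\mathbb E\sum_{i\in I}\ \sum_{x\in B_i\setminus\{x_i\}}\ln\frac M{w_i(x)},$$
*where the first term is 0 if $\rho=0$.*

**Proof:** Singleton blocks contribute nothing to either sum. We may thus assume that $c_i=|B_i|-1\ge1$ for all $i\in I$, and that $r=|I|\ge1$. Then $r\le\rho$.

For $y\in V$, let $\mathcal E_i(y)$ be the family of edges that contain $y$ and are live at $i$. Let $\mathcal E_i'(y)$ consist of those that do not contain $x_i$. These families are nested:
$$\mathcal E_1(y)\supseteq\mathcal E_1'(y)\supseteq\mathcal E_2(y)\supseteq\mathcal E_2'(y)\supseteq\cdots.\tag{2}$$
Call $(y,C)$ a *candidate at $i$* if $C$ is an inclusion-minimal transversal of $\mathcal E'_i(y)$ and is not a transversal of $\mathcal E_i(y)$. Give it weight $\prod_{x\in C}w_i(x)$. By (2), along any one chain a pair is a candidate for at most one $i$.

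The pair $(y_i,B_i\setminus\{x_i\})$ is a candidate at $i$. The set $B_i\setminus\{x_i\}$ is a transversal of $\mathcal E_i'(y_i)$ because $y_i\in\operatorname{cl}(A_i)$. The witnesses $E(x)$ for $x\ne x_i$ show that it is minimal, and it avoids $E(x_i)\in\mathcal E_i(y_i)$.

Let $u_i$ be the total weight of the candidates at $i$ with $|C|=c_i$. The candidates and their weights are determined by $B_{<i}$ and $x_i$. Gibbs' inequality therefore gives
$$H(B_i\mid B_{<i},x_i)\le\mathbb E\Big[\ln u_i-\sum_{x\in B_i\setminus\{x_i\}}\ln w_i(x)\Big].\tag{3}$$

Now fix the entire chain, a variable $y$, and a size $c$. We claim that the candidates $(y,C)$ with $|C|=c$, over all $i$ together, have total weight at most $M^c$.

Order $\mathcal E_1(y)$ so that every family in (2) is an initial segment. For $E\in\mathcal E_1(y)$ put $w_E=w_j$, where $j$ is the last index at which $E$ is live. Build a tree whose root is labeled $\emptyset$. At a node labeled $D$, take the first edge $E$ that avoids $D$, if there is one. For each $x\in E$, create a child labeled $D\cup\{x\}$, joined by a branch of weight $w_E(x)$. The branches leaving a node have total weight at most $M$. So the products of the weights along the paths from the root to depth $c$ sum to at most $M^c$.

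Let $(y,C)$ be a candidate at $i$ with $|C|=c$, and let $D\subsetneq C$. By minimality, some edge of the initial segment $\mathcal E_i'(y)$ avoids $D$. Hence the edge $E$ used at a node labeled $D$ belongs to $\mathcal E'_i(y)$. It follows that $E$ meets $C\setminus D$ and that $w_E\ge w_i$. Thus $C$ labels a node of depth $c$ whose path product is at least the weight of the candidate. Each pair is a candidate only once, so the claim follows.

Summing over $y$ and using $\sum_{c\ge1}1/(c(c+1))=1$, we obtain
$$\sum_{i\in I}\frac{u_i}{M^{c_i}\,c_i(c_i+1)}\le m.$$
Also $\sum_{i\in I}(c_i+1)\le m$. The inequality of arithmetic and geometric means, applied to both sums, gives
$$\prod_{i\in I}\frac{u_i}{M^{c_i}}\le(m/r)^{3r}\le(em/\rho)^{3\rho}.$$
Now sum (3) over $I$. □

**Few Examples.**

**Theorem 5.4** *If $L=o(\sqrt m)$, then $\beta(m,s)\le(m/e)^{m/2}e^{o(m)}$. For all $m\le s\le 2^m$, we have $\beta(m,s)^{1/m}=O(\max\{\sqrt m,L\})$.*

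**Proof:** Apply Lemma 5.3 to all blocks, with $w_i$ the indicator function of $V\setminus R_i$ and with $M=W$. The leader $x_i$ lies outside $F_{i-1}$, so given $B_{<i}$ it has at most $m-2(i-1)$ values. The chain rule and Lemma 5.2 give
$$n_k\le(sm^2+1)^{m/W}\,(em/\rho)^{5\rho}\,W^d\,\frac{m!!}{d!!}.\tag{4}$$
The first factor is at most $e^{4mL/W}$.

Suppose $L=o(\sqrt m)$. Choose $W$ so that $L/W\to0$ and $\lambda=W/\sqrt m\to0$. Using $d!!\ge(d/e)^{d/2}$, and then $(a/d)^d\le e^{a/e}$, we get
$$n_k\le e^{o(m)}\,m!!\,\big(\lambda(em/d)^6\big)^d\le e^{o(m)}\,m!!\,e^{6\lambda^{1/6}m}=e^{o(m)}\,m!!.$$
Summing over $k$ and multiplying by $s$ proves the first statement.

For the second, take $W=\lceil\max\{\sqrt m,L\}\rceil$ in (4). This yields
$$n_k\le e^{9m}\,W^m\,(m/W^2)^k\le e^{9m}W^m,\tag{5}$$
which suffices since $s\le2^m$. □

**More Examples.** To obtain the constant $e^\gamma$ we need better weights. We weight a variable by the total chance it has had of being chosen so far. The following lemma is proved in the appendix.

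**Lemma 5.5** *Let $z_1,\dots,z_t$ be distinct random elements of $V$ on a finite probability space. Let $\mathcal F_1,\dots,\mathcal F_t$ be increasing histories such that $\mathcal F_j$ determines $z_1,\dots,z_{j-1}$. Put*
$$p_j(v)=\Pr[z_j=v\mid\mathcal F_j],\qquad\Lambda_j(v)=\sum_{l\le j}p_l(v).$$
*Let $M_0$ be the largest value of $\Lambda_j(E)$ over all $j$ and all edges $E$ that avoid $\{z_1,\dots,z_{j-1}\}$. Then*

(a) *$\mathbb EM_0\le1+\ln(sm)$;*

(b) *$\mathbb E\sum_j\ln(1+K/\Lambda_j(z_j))\le m(\gamma+\ln(1+K))$ for every $K>0$.*

**Theorem 5.6** *If $L=\omega(\sqrt m)$ and $L=o(m)$, then $\beta(m,s)\le((e^\gamma+o(1))L)^m$.*

**Proof:** Put $\kappa=(\ln(L^2/m))^{-1/2}$, which tends to 0. By (5), for large $m$ we have $n_k\le L^m$ whenever $k\ge\kappa m$. It remains to treat $k<\kappa m$.

Fix $\varepsilon\in(0,1)$ and take $W=\lceil L/\varepsilon\rceil$. By Lemma 5.2 there are at most $e^{\varepsilon m+o(m)}$ types with $k<\kappa m$. Let $\mathcal C$ be the set of chains of one such type. We may assume $|\mathcal C|\ge L^m$. All error terms below are uniform over these types.

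*Revealing the chain.* Fix an order of $\mathcal H$ and draw a uniform chain from $\mathcal C$. For each $i$, reveal $y_i$ and then the elements of $B_i$ one at a time, as follows. Take the first edge that is live at $i$, contains $y_i$, and avoids the revealed elements of $B_i$. Such an edge exists, since the witness of any unrevealed element qualifies. It meets $B_i$ because $y_i\in\operatorname{cl}(A_i)$. Reveal the least element of the intersection.

This lists $A_k$ as $z_1,\dots,z_t$. Let $\mathcal F_j$ be everything revealed before $z_j$. It determines the edge $E_j$ used at step $j$. This edge avoids $z_1,\dots,z_{j-1}$, and $z_j$ is one of the at most $W$ elements of $E_j\setminus R_i$. Define $p_j$, $\Lambda_j$, and $M_0$ as in Lemma 5.5, with $\Lambda_0=0$. Take the first revealed element of each block as its leader, and let $J$ be the set of the other $t-k$ steps.

*Large probabilities are rare.* Put $\eta=m^{-1/4}$ and
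$$\Delta(v)=\sum_{j:\,p_j(v)>\eta}p_j(v),\qquad\theta=\mathbb E\sum_v\Delta(v)=\sum_j\Pr[p_j(z_j)>\eta].$$
At each step, at most $1/\eta$ values have probability above $\eta$. First revealing whether $z_j$ is one of them shows that
$$H(z_j\mid\mathcal F_j)\le\ln(2W)-\Pr[p_j(z_j)>\eta]\,\ln(\eta W).$$
Each $y_i$ has entropy at most $\ln m$, so
$$m\ln L\le\ln|\mathcal C|\le k\ln m+m\ln(2W)-\theta\ln(\eta W).$$
Since $\eta W\ge m^{1/4}$, we conclude that $\theta\le4k+O(m/\ln m)=o(m)$.

*Small blocks.* Let $w_i(v)=\Lambda_{|A_{i-1}|}(v)+\varepsilon^2$ for $v\notin R_i$, and let $w_i(v)=0$ for $v\in R_i$. These weights satisfy the hypotheses of Lemma 5.3 with $M=M_0+\varepsilon^2W$.

Call $B_i$ *small* if $|B_i|\le m^{1/8}$. For such a block $|B_i|\eta\le\varepsilon^2$ when $m$ is large. So each $z_j\in B_i$ satisfies
$$\Lambda_j(z_j)\le w_i(z_j)+\Delta(z_j)\le w_i(z_j)\,e^{\Delta(z_j)/\varepsilon^2}.$$
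Apply Lemma 5.3 to the small blocks. Its first term is $o(m)$, since $\rho\le\kappa m$. Replacing $w_i(z_j)$ by $\Lambda_j(z_j)$ in its second term costs at most $\theta/\varepsilon^2=o(m)$.

*Large blocks.* There are at most $m^{7/8}$ other blocks, so their variables $y_i$ have total entropy $o(m)$. For a step $j\in J$ in such a block, Gibbs' inequality with the weights $\Lambda_j$ on $E_j$ gives $H(z_j\mid\mathcal F_j)\le\mathbb E\ln(M/\Lambda_j(z_j))$.

*The total.* Each leader has entropy at most $\ln m$. Combining the two kinds of blocks gives
$$\ln|\mathcal C|\le k\ln m+\mathbb E\sum_{j\in J}\ln\frac M{\Lambda_j(z_j)}+o(m).$$
By Lemma 5.5(a), $\mathbb EM\le\bar M:=(1+2\varepsilon)L$ for large $m$. Moreover, $\ln(M/\Lambda)\le\ln(\varepsilon M)+\ln(1+1/(\varepsilon\Lambda))$, and the last term is nonnegative. Jensen's inequality and Lemma 5.5(b) with $K=1/\varepsilon$ now yield
$$\ln|\mathcal C|\le k\ln m+(t-k)\ln(\varepsilon\bar M)+m\big(\gamma+\ln(1+1/\varepsilon)\big)+o(m).$$
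For large $m$ we have $\ln m\le2\ln(\varepsilon\bar M)$, and always $t+k\le m$. The first two terms therefore sum to at most $m\ln(\varepsilon\bar M)$. Hence
$$\ln|\mathcal C|\le m(\ln L+\gamma+3\varepsilon)+o(m).$$
Sum over the types, multiply by $s=e^{o(m)}$, and let $\varepsilon\to0$. □

**Proof of Theorem 3.1:** The upper bounds in (i), (ii), and (iii) are Theorems 5.4, 5.6, and 5.1. For the lower bounds, use Lemma 3.2 and apply Theorems 4.1, 4.2, and 4.3 with $m-1$ variables and $\lfloor s/2\rfloor$ examples. In Theorem 4.1 take $n=\lfloor m/2\rfloor-1$. This gives the lower bound of (i) for every $s\ge m$.

For (iv), it suffices to consider sequences along which $L/\sqrt m$ and $L\ln m/m$ converge in $[0,\infty]$. Two cases are not covered by (i)–(iii). If $L=\Theta(\sqrt m)$, use the lower bound just noted and the second statement of Theorem 5.4.

If $L=\Theta(m/\ln m)$, Theorem 5.1 gives the upper bound. Suppose that $a=\beta^*(m,s)^{1/m}$ were $o(m/\ln m)$ along a subsequence. Then $s'=\lceil\exp(\max\{a,m^{2/3}\})\rceil$ is eventually at most $s$. But (ii) gives $\beta^*(m,s')^{1/m}\ge(e^\gamma-o(1))a>a$, which contradicts monotonicity in $s$. □

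## 6 Final Remarks

For 1-decision lists, a linear number of examples already produces boundary sets as large, up to a factor $e^{o(m)}$, as any sample of size $2^{o(\sqrt m)}$ can produce. With no limit on the sample, the maximum is $((2/e+o(1))\,m/\ln m)^m$.

We have not determined the constants in the windows $\ln s=\Theta(\sqrt m)$ and $\ln s=\Theta(m/\ln m)$, nor the factors $e^{o(m)}$ elsewhere. The samples of Theorems 4.2 and 4.3 are obtained probabilistically, and explicit ones would be of interest. Lemma 3.4 uses the fact that each rule tests a single literal, so the same question for $k$-decision lists with $k\ge2$ would need a different description of the maximal concepts.

## A Proof of Lemma 5.5

(a) For an edge $E$, let $X_j(E)=e^{\Lambda_j(E)}$ if $E$ avoids $\{z_1,\dots,z_j\}$, and let $X_j(E)=0$ otherwise. Then $X_0(E)=1$ and
$$\mathbb E[X_j(E)\mid\mathcal F_j]=X_{j-1}(E)\,(1-p_j(E))\,e^{p_j(E)}\le X_{j-1}(E).$$
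Thus $\mathbb EX_j(E)\le1$. Since $p_j(E)\le1$, we have $e^{M_0}\le e\sum_E\sum_{j=0}^{t-1}X_j(E)$. So $\mathbb Ee^{M_0}\le esm$, and Jensen's inequality gives (a).

(b) Let $\xi$ be an exponential random variable of mean 1. Put $\psi(a)=\ln(1+K/a)$ and $\varphi(a)=\mathbb E\psi(a+\xi)$. The function $\psi$ is positive, decreasing, and convex, and it tends to 0 at infinity. Also
$$\varphi(0)=\mathbb E\ln(\xi+K)-\mathbb E\ln\xi\le\ln(1+K)+\gamma.$$

We first show, by the standard single-crossing comparison, that for $a\ge0$ and $0<p\le1$,
$$p\,\psi(a+p)+(1-p)\,\varphi(a+p)\le\varphi(a).\tag{6}$$
The left side is $\mathbb E\psi(a+\xi')$, where $\xi'$ equals $p$ with probability $p$ and is otherwise distributed as $p+\xi$. Let $\sigma(u)=\Pr[\xi'>u]-\Pr[\xi>u]$. Both variables have mean 1, so $\int_0^\infty\sigma(u)\,du=0$. For $u<p$ we have $\sigma(u)\ge0$. For $u\ge p$ we have $\sigma(u)=((1-p)e^p-1)e^{-u}\le0$. Since $\psi'$ is increasing,
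$$\mathbb E\psi(a+\xi')-\mathbb E\psi(a+\xi)=\int_0^\infty\psi'(a+u)\,\sigma(u)\,du\le\psi'(a+p)\int_0^\infty\sigma(u)\,du=0.$$
This proves (6).

Now fix $v\in V$. Let $Z_j=\varphi(\Lambda_j(v))$ if $v\notin\{z_1,\dots,z_j\}$, and let $Z_j=\psi(\Lambda_l(v))$ if $v=z_l$ for some $l\le j$. If $v$ was chosen before step $j$, or if $p_j(v)=0$, then $Z_j=Z_{j-1}$. Otherwise (6), with $a=\Lambda_{j-1}(v)$ and $p=p_j(v)$, gives $\mathbb E[Z_j\mid\mathcal F_j]\le Z_{j-1}$. Hence $\mathbb EZ_t\le\varphi(0)$.

Sum this inequality over all $v$, and discard the nonnegative contributions of the variables that are never chosen. The result is (b). □
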